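# Coalition Mirror Learning: A State-Free Rate for Cooperative MARL, and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-agent policy iteration becomes near-optimal at every state after a number of iterations that does not depend on the number of states. We ask whether cooperative multi-agent reinforcement learning (MARL) can have such a *state-free* rate without searching the joint action space. We consider finite discounted games with $n$ agents, at most $A$ actions each, horizon $H=1/(1-\gamma)$ and values normalised to $[0,1]$. The target is a stationary policy that is an $\varepsilon$-Nash equilibrium from every state.

We introduce *Coalition Mirror Learning* (CML), which charges for each agent that changes its action and raises the charge geometrically. Given a critic whose required accuracy depends only on $\varepsilon$ and $\gamma$, CML improves monotonically and reaches the target within $6H\ln(8/\varepsilon)$ iterations. An iteration examines at most $(nA)^K$ joint actions per state, where $K\le 2(8/\varepsilon)^{3H}$. A slower schedule gives $K=\tilde O(\varepsilon^{-H})$ for fixed $\gamma$, and no schedule improves the exponent $H$.

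We also prove a lower bound for arbitrary algorithms with access to the model and to an approximate critic. Such an algorithm needs either nearly linearly many rounds in the number of states, or a query cost of $A^{\Omega(1/\varepsilon)}$. In this model, therefore, a state-free rate is attainable at polynomial cost for each fixed $\varepsilon$ and $\gamma$, but not at a cost that is also polynomial in $1/\varepsilon$.

## 1 Introduction

Much of the theory of policy optimisation rests on rates that ignore the size of the state space. Policy iteration contracts the error at all states simultaneously [5], and natural policy gradient and policy mirror descent also have dimension-free guarantees [6, 7]. With these rates, a large state space makes an iteration harder to implement, but it does not increase the number of iterations.

Centralised policy iteration retains its rate in a cooperative game, but it maximises over $A^n$ joint actions. Heterogeneous-Agent Mirror Learning (HAML), due to Kuba et al. [1, 4], avoids that maximisation. It extends mirror learning [2] by letting agents improve one after another, each penalised by a *drift functional*. Its stated guarantees are improvement at every state and asymptotic convergence to a Nash value function. It comes with no rate.

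The rates proved for related methods [9–12] concern one initial distribution, and most involve a distribution mismatch coefficient. Converting them to guarantees at every state introduces a factor polynomial in the number of states. This leaves a basic question: can a method that avoids the joint action space recover the state-free convergence of single-agent learning?

In this paper we answer that question with three results.

1. **Cheap updates cannot do it** (Theorem 1). With model queries and a critic of inverse-polynomial accuracy, no algorithm of cost polynomial in $|\mathcal S|,n,A,1/\varepsilon$ finishes in $|\mathcal S|^{0.99}\,\mathrm{poly}(n,A,1/\varepsilon)$ rounds. This holds for every fixed discount factor and allows stochastic policies.
2. **Coalitions of bounded size can** (Theorem 2). CML needs $O(H\log(1/\varepsilon))$ iterations, which is the classical bound for centralised policy iteration. Its coalition size depends only on $\varepsilon$ and $\gamma$. No structure is assumed on the rewards or transitions.
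3. **The coalition size of CML has a sharp exponent** (Theorem 3). For fixed $\gamma$, the best size over all drift schedules is $\varepsilon^{-1/(1-\gamma)}$, up to logarithmic factors.

To our knowledge, Theorem 2 is the first state-free rate for stationary equilibria at all states of a general cooperative game with per-state work polynomial in $n$. The degree of the polynomial is exponential in the horizon. The theorem therefore establishes what is possible, and we do not offer it as a practical recipe.

## 2 Problem Formulations

A cooperative Markov game has agents $1,\dots,n$, a finite state space $\mathcal S$, and action sets of size at most $A$. It has a common reward $r(s,\boldsymbol a)\in[0,1]$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. Joint policies $\boldsymbol\pi=(\pi^1,\dots,\pi^n)$ are stationary, and agents randomise independently. Deterministic joint policies are written $\boldsymbol\mu$ or $\boldsymbol\nu$. We normalise values to $[0,1]$:

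$$V_{\boldsymbol\pi}(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,\boldsymbol a_t)\,\Big|\,s_0=s\Big],\qquad Q_{\boldsymbol\pi}(s,\boldsymbol a)=(1-\gamma)r(s,\boldsymbol a)+\gamma\sum_{s'}P(s'|s,\boldsymbol a)V_{\boldsymbol\pi}(s').$$

We call $\boldsymbol\pi$ an **$\varepsilon$-Markov perfect equilibrium** ($\varepsilon$-MPE) if

$$\mathrm{Gap}(\boldsymbol\pi)\triangleq\max_{s,\;i,\;\hat\pi^i}\big[V_{(\hat\pi^i,\boldsymbol\pi^{-i})}(s)-V_{\boldsymbol\pi}(s)\big]\le\varepsilon .$$

For $\varepsilon=0$ this is the solution concept of [1], where the initial distribution has full support.

Let $h(\boldsymbol a,\boldsymbol a')$ be the number of agents whose actions differ between $\boldsymbol a$ and $\boldsymbol a'$. A ball of radius $K$ in this metric has at most $(nA)^K$ elements. For an integer $c\ge1$, define

$$\mathrm{Gap}_c(\boldsymbol\mu)\triangleq\max_s\ \max\big\{V_{\boldsymbol\nu}(s)-V_{\boldsymbol\mu}(s)\ :\ h(\boldsymbol\nu(s'),\boldsymbol\mu(s'))\le c\ \text{ for all }s'\big\}.$$

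This lets $c$ agents deviate together, and they may be different agents at different states. A best response can be taken deterministic, so $\mathrm{Gap}(\boldsymbol\mu)\le\mathrm{Gap}_1(\boldsymbol\mu)$.

We use two standard facts [5]. First, a finite discounted Markov decision process (MDP) has a deterministic stationary policy that is optimal from every state. Second, policy improvement gives

$$Q_{\boldsymbol\mu}(s,\boldsymbol\nu(s))\ge V_{\boldsymbol\mu}(s)\ \ \forall s\quad\Longrightarrow\quad V_{\boldsymbol\nu}(s)\ge Q_{\boldsymbol\mu}(s,\boldsymbol\nu(s))\ \ \forall s.\tag{1}$$

To compare arbitrary algorithms, we let them work in **rounds**. In each round an algorithm submits a batch of queries and receives all the answers. It may compute without restriction between rounds. There are two kinds of query.

- A *model query* $(s,\boldsymbol a)$ returns $r(s,\boldsymbol a)$ and $P(\cdot|s,\boldsymbol a)$ exactly.
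- A *critic query* $(\boldsymbol\pi,s,\sigma)$, where $\sigma$ is a distribution over joint actions, returns $\mathbb E_{\boldsymbol a\sim\sigma}Q_{\boldsymbol\pi}(s,\boldsymbol a)$. The answer is exact if $\boldsymbol\pi$ and $\sigma$ are deterministic. Otherwise it may have any error of size at most $\tau$, as for statistical queries [15].

## 3 The State of Convergence Rates in MARL

We first show that the number of states and the number of agents obstruct each other. We then place the existing guarantees in that picture.

### 3.1 Many States *vs.* Many Agents

There are two elementary ways to find an approximate equilibrium. One uses many cheap rounds, and the other uses one expensive round.

**Proposition 1 (Two Extremes).** *A deterministic $\varepsilon$-MPE can be found*

1. *in at most $|\mathcal S|H/\varepsilon+1$ rounds of at most $|\mathcal S|nA$ queries each, or*
2. *in one round of at most $|\mathcal S|(nA)^{H/\varepsilon+1}$ queries.*

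The second method reads enough of the model to simulate the first one offline. It saves rounds of queries, but it performs just as many policy iterations.

One might expect discounting to remove the factor $|\mathcal S|$ from the first method, since a change in value shrinks by $\gamma$ on its way to a preceding state. However, a small change can guide the agents at that state to a much better joint action. This restores the size of the change and passes it on. The next theorem shows that no inexpensive algorithm can shortcut such a cascade.

**Theorem 1 (Trap of Cascades).** *Let $\gamma\in(0,1)$, $\tau>0$, $A\ge2$, $n,L\ge1$ and $\varepsilon\le\gamma^2/(80n)$. There is a distribution over cooperative games with $n$ agents, $A$ actions each and $|\mathcal S|=nA(L+1)+2$, together with an admissible rule for answering queries, such that the following holds. Every randomised algorithm that uses fewer than $L$ rounds and at most $M$ queries outputs an $\varepsilon$-MPE with probability at most*

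$$(M+1)\big(|\mathcal S|+1/\tau\big)A^{-n/7}.$$

**Corollary 1.** *Fix $\gamma,\alpha\in(0,1)$ and $C\ge1$. Let $B=f(\varepsilon)(nA)^{g(\varepsilon)}$ for arbitrary positive functions $f$ and $g$. Suppose that an algorithm finds an $\varepsilon$-MPE with probability at least $1/2$, in every game and under all admissible answers. Suppose also that it uses at most $|\mathcal S|^{1-\alpha}B$ rounds, with both $M$ and $1/\tau$ at most $|\mathcal S|^CB$. Then $g(\varepsilon)=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.*

By Proposition 1, neither the power of $|\mathcal S|$ in the round bound nor the order $1/\varepsilon$ can be improved in this model. The proofs are in Appendix A. They use the round-by-round hiding argument known from parallel optimisation [16] and time-lock puzzles [17]. Our task there is to make every approximate equilibrium, pure or mixed, carry the hidden information along the whole chain.

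### 3.2 Existing Guarantees Revisited

**Agent-by-agent updates.** Multi-agent policy iteration [8], heterogeneous-agent trust region learning [3] and HAML [1, 4] change one agent's policy at a time. A HAML iteration takes $n$ rounds of $|\mathcal S|A$ critic queries, provided that its drift, neighbourhood and sampling distribution need no further information about the game. Corollary 1 then applies, however these components are chosen.

**Independent policy gradient.** Leonardos et al. [9], Ding et al. [10] and Alatur et al. [11] prove polynomial rates for a given initial distribution. The cooperative bound of [10] has no explicit factor $|\mathcal S|$, but it contains a mismatch coefficient. An $\varepsilon$-MPE follows from such results by asking for accuracy $\varepsilon/|\mathcal S|$ under the uniform distribution.

**Best responses.** Coordinate ascent over whole policies, as in Song et al. [12], accepts only $O(1/\varepsilon)$ improvements of size $\varepsilon$ in the normalised return. This count also refers to a single initial distribution.

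**Conditional policies.** Zhao et al. [13] obtain global optimality by letting each agent condition on its predecessors' actions. In an unstructured game, tabulating these policies takes space exponential in $n$.

**General-sum games.** Computing approximate stationary equilibria is PPAD-hard even for two agents and constant $\varepsilon$ and $\gamma$ [14]. A positive result should therefore be expected to use the common reward.

## 4 Coalition Mirror Learning

Theorem 1 suggests that agents must explore together before a cascade reaches them. We now give a mirror update that does so.

### 4.1 Setting up CML

**Definition 1.** Let $\lambda>0$ and let $\boldsymbol\mu$ be a deterministic joint policy. The **coalition drift** of a joint action $\boldsymbol a$ at state $s$ is $\lambda\,h(\boldsymbol a,\boldsymbol\mu(s))$. The **coalition neighbourhood** is

$$\mathcal U_{\lambda,\boldsymbol\mu}(s)=\{\boldsymbol a:\ h(\boldsymbol a,\boldsymbol\mu(s))\le1/\lambda\}.$$

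Values lie in $[0,1]$, so no action outside the neighbourhood can repay its drift.

> **Algorithm Template 1: Coalition Mirror Learning**
>
> **Input:** a deterministic joint policy $\boldsymbol\mu_0$ and drift weights $\lambda_0,\dots,\lambda_{T-1}>0$.
>
> **For** $k=0,\dots,T-1$:
>
> 1. Obtain an estimate $\hat Q_k(s,\boldsymbol a)$ of $Q_{\boldsymbol\mu_k}(s,\boldsymbol a)$ for every $s$ and every $\boldsymbol a\in\mathcal U_{\lambda_k,\boldsymbol\mu_k}(s)$.
> 2. At all states in parallel, choose
> $$\boldsymbol\mu_{k+1}(s)\in\operatorname*{arg\,max}_{\boldsymbol a\in\mathcal U_{\lambda_k,\boldsymbol\mu_k}(s)}\Big[\hat Q_k(s,\boldsymbol a)-\lambda_k\,h(\boldsymbol a,\boldsymbol\mu_k(s))\Big].$$
>
> **Output:** $\boldsymbol\mu_T$.

We call $K=1/\min_k\lambda_k$ the **coalition size**. An iteration is a single round and examines at most $(nA)^K$ joint actions per state. The output is deterministic, so executing it requires neither communication nor shared randomness.

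CML differs from HAML in two ways. Several agents optimise jointly, and the drift, which is a sum of total variation distances, does not have zero gradient at the current policy. We will also let the drift *grow*, whereas fast single-agent mirror descent lets it shrink [7].

The ingredients have precedents. Search over bounded coalitions is used in distributed constraint optimisation [18]. Penalisation by a metric underlies Ekeland's variational principle [19]. Geometrically growing regularisation appears in Allen-Zhu's method for making gradients small [20].

### 4.2 Theoretical Properties of CML

Write $V_k=V_{\boldsymbol\mu_k}$ and $Q_k=Q_{\boldsymbol\mu_k}$. For a parameter $\delta\in(0,1)$, we require the critic to satisfy

$$|\hat Q_k(s,\boldsymbol a)-Q_k(s,\boldsymbol a)|\le\delta\lambda_k/4\qquad\text{for all }s\text{ and }\boldsymbol a\in\mathcal U_{\lambda_k,\boldsymbol\mu_k}(s).\tag{2}$$

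**Lemma 1 (Every Move Pays for Itself).** *Under (2), for every state $s$ and every joint action $\boldsymbol a$,*

$$V_{k+1}(s)\ \ge\ V_k(s)+(1-\delta/2)\,\lambda_k\,h(\boldsymbol\mu_{k+1}(s),\boldsymbol\mu_k(s)),\tag{3}$$

$$V_{k+1}(s)\ \ge\ Q_k(s,\boldsymbol a)-\lambda_k\big[h(\boldsymbol a,\boldsymbol\mu_{k+1}(s))+\delta/2\big].\tag{4}$$

These inequalities explain why the drift should grow. Suppose that after iteration $k$ a state is at distance $m$ from its eventual action. By (4), it forgoes at most about $\lambda_km$ by not playing that action already. By (3), covering the distance at a later iteration $j$ earns about $\lambda_jm$ or more. The value forgone is therefore a fraction of the value still to be gained. If a suitable average of this fraction is below $1-\gamma$, discounting absorbs it and cascades die out.

**Theorem 2 (The Fundamental Theorem of Coalition Mirror Learning).** *Let $\delta\in(0,1)$, and set*

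$$\lambda_k=\lambda_0(1+\delta)^k,\qquad\kappa=H\,\frac{1+\delta}{1-\delta},\qquad\theta=1-\frac{\delta}{\kappa-1}.$$

*Run CML in any finite cooperative Markov game, from any deterministic joint policy, with any tie-breaking and with a critic satisfying (2). Then the following hold.*

1. *Values improve monotonically: $V_{k+1}(s)\ge V_k(s)$ for all $k$ and $s$.*
2. *For all integers $T,c\ge1$,*
$$\mathrm{Gap}_c(\boldsymbol\mu_T)\le\frac2\delta\big(\theta^T+c\lambda_T\big).$$
3. *Given $\varepsilon\in(0,1)$ and an integer $c\ge1$, choose*
$$T=\Big\lceil\frac{\kappa-1}{\delta}\ln\frac4{\delta\varepsilon}\Big\rceil,\qquad\lambda_0=\frac{\delta\varepsilon}{4c}(1+\delta)^{-T}.$$
*Then $\mathrm{Gap}_c(\boldsymbol\mu_T)\le\varepsilon$, so $\boldsymbol\mu_T$ is an $\varepsilon$-MPE. The coalition size satisfies $K\le2c\,\big(4/(\delta\varepsilon)\big)^{\kappa}$.*

Appendices B and C contain the proofs. The iteration count, the coalition size and the critic accuracy are all independent of $|\mathcal S|$, $n$, $A$ and the initial state distribution.

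The theorem also shows that equilibria can be computed locally. Truncating returns after $\lceil H\ln(4/(\delta\lambda_0))\rceil$ steps gives a critic that satisfies (2). With this critic and a fixed tie-breaking order, $\boldsymbol\mu_T(s)$ depends only on the states reachable from $s$ in a bounded number of steps. That number depends only on $\varepsilon,\gamma,\delta$ and $c$.

### 4.3 Two CML Instances: Fast and Slow Drift Growth

Take $c=1$ in Theorem 2.

**Fast growth.** With $\delta=1/2$ we have $\kappa=3H$, and CML finds an $\varepsilon$-MPE with

$$T\le6H\ln(8/\varepsilon),\qquad K\le2(8/\varepsilon)^{3H}.$$

**Slow growth.** For $\varepsilon\le e^{-2}$, take $\delta=1/\ln(1/\varepsilon)$. Then $\kappa\le H(1+4\delta)$ and $(4/(\delta\varepsilon))^{4\delta}\le64e^4$. Hence, for an absolute constant $C_0$,

$$T=O\big(H\ln^2(1/\varepsilon)\big),\qquad K\le\Big(\frac{C_0\ln(1/\varepsilon)}{\varepsilon}\Big)^{H}.$$

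### 4.4 The Limit of the Template

The exponent $H$ cannot be lowered by running longer or by choosing another schedule, monotone or not.

**Theorem 3 (Sharp Coalition Exponent).** *Let $\gamma\in(0,1)$ and $T\ge1$, and let $\lambda_0,\dots,\lambda_{T-1}$ be any positive weights with $K=1/\min_k\lambda_k\ge1$. There are a finite cooperative game with two actions per agent and an initial policy for which CML, with an exact critic, ends with*

$$\mathrm{Gap}(\boldsymbol\mu_T)\ge\frac\gamma6\,K^{-(1-\gamma)}.$$

*Consequently, if such a schedule yields an $\varepsilon$-MPE in every game, then $K\ge\big(\gamma/(6\varepsilon)\big)^H$.*

The proof is in Appendix D.

## 5 Conclusion

Cooperative MARL can have the state-free iteration bound of policy iteration, together with monotonic improvement, while searching only coalitions whose size is independent of the team. A growing drift achieves this. In the query model of Section 2, no method can achieve it at fully polynomial cost, so tuning the drift of an agent-by-agent method will not suffice.

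One gap remains. The exponent $\Theta(1/\varepsilon)$ is tight when only queries are counted, and $\tilde\Theta(\varepsilon^{-H})$ is tight for CML. We do not know whether another method with state-free computation can use coalitions of size polynomial in $H/\varepsilon$.

## Appendix A. Proofs of the Results in Section 3

### A.1 Proof of Proposition 1

Start from any deterministic $\boldsymbol\mu_0$. At iteration $k$, each state $s$ switches to some $\boldsymbol a$ with

$$h(\boldsymbol a,\boldsymbol\mu_k(s))=1\quad\text{and}\quad Q_{\boldsymbol\mu_k}(s,\boldsymbol a)>V_{\boldsymbol\mu_k}(s)+\varepsilon/H,$$

if one exists. An iteration is one round of at most $|\mathcal S|nA$ deterministic critic queries.

By (1), values never decrease, and a switch at $s$ raises the value of $s$ by more than $\varepsilon/H$. Each state therefore switches at most $H/\varepsilon$ times. Within $|\mathcal S|H/\varepsilon+1$ rounds we find a policy $\boldsymbol\mu$ at which no state switches.

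Let $\boldsymbol\nu$ be within distance one of $\boldsymbol\mu$ at every state, and let $P_{\boldsymbol\nu}$ be its transition matrix. Then

$$V_{\boldsymbol\nu}-V_{\boldsymbol\mu}\le\varepsilon/H+\gamma P_{\boldsymbol\nu}(V_{\boldsymbol\nu}-V_{\boldsymbol\mu}).$$

Taking the maximum over states gives $\mathrm{Gap}_1(\boldsymbol\mu)\le\varepsilon$, which proves the first claim.

This run uses the model at $s$ only for actions within distance $H/\varepsilon+1$ of $\boldsymbol\mu_0(s)$. Querying all of them in advance proves the second claim. ∎

### A.2 Proof of Theorem 1

**Step 1: the game.** Draw secrets $\boldsymbol z_1,\dots,\boldsymbol z_{L+1}$ independently and uniformly from $[A]^n$. Put $\psi_0\equiv1$ and

$$\psi_\ell(\boldsymbol a)=\max\{0,\ 1-4h(\boldsymbol a,\boldsymbol z_\ell)/n\},\qquad1\le\ell\le L.$$

There are two absorbing states: $\top$ with reward $1$, and $\bot$ with reward $0$. The other states have reward $0$. They are the triples $(\ell,i,b)$ with $0\le\ell\le L$, $i\in[n]$ and $b\in[A]$, and we call $\ell$ the layer.

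Suppose that $\boldsymbol a$ is played at $(\ell,i,b)$. If $\ell\ge1$, then with probability $1/2$ the process *descends* to $(\ell-1,j,a^j)$, where $j$ is uniform on $[n]$. Otherwise, and always if $\ell=0$, it *exits*. On exit it moves to $\top$ with probability $\mathbf 1\{b=z^i_{\ell+1}\}\,\psi_\ell(\boldsymbol a)$, and to $\bot$ with the remaining probability.

Fix $\boldsymbol a$ and $\ell\ge1$, and let $X=n-h(\boldsymbol a,\boldsymbol z_\ell)$. Then $\mathbb E[A^X]=(2-1/A)^n\le A^{3n/5}$ for every integer $A\ge2$. By Markov's inequality,

$$\Pr[\psi_\ell(\boldsymbol a)>0]=\Pr[X>3n/4]\le A^{-3n/20}\le\beta,\qquad\beta\triangleq A^{-n/7}.\tag{5}$$

**Step 2: every equilibrium reveals $\boldsymbol z_L$.** Let $\boldsymbol\pi$ be an $\varepsilon$-MPE with value function $V$. We prove by induction on $\ell$ that

$$V(\ell,i,z^i_{\ell+1})\ge V(\ell,i,b)+\gamma/4\qquad\text{for all }i\text{ and all }b\ne z^i_{\ell+1}.\tag{6}$$

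For $\ell=0$ the two values are $\gamma$ and $0$.

Assume (6) for layer $\ell-1$. Take any state $s$ of layer $\ell$, and put $p_j=1-\pi^j(z^j_\ell|s)$. Let agent $j$ deviate, at $s$ only, by playing $z_\ell^j$. The state $s$ is never revisited, and the deviation cannot decrease $\psi_\ell$. By (6), it raises the value of $s$ by at least

$$\gamma\cdot\frac1{2n}\cdot\frac\gamma4\cdot p_j .$$

This gain is at most $\varepsilon\le\gamma^2/(80n)$. Hence

$$p_j\le1/10\quad\text{for every agent }j\text{, at every state of layer }\ell.\tag{7}$$

It follows that $\mathbb E[\psi_\ell(\boldsymbol a)]\ge3/5$ at each such state. Let $v=\frac1n\sum_jV(\ell-1,j,z_\ell^j)$. By (6) for layer $\ell-1$ and by (7), the expected value after a descent from any state of layer $\ell$ lies in $[v-1/10,\ v]$. Therefore

$$V(\ell,i,z^i_{\ell+1})\ge\frac\gamma2\Big(v-\frac1{10}+\frac35\Big),\qquad V(\ell,i,b)\le\frac\gamma2\,v\quad\text{for }b\ne z^i_{\ell+1}.$$

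This proves (6) for layer $\ell$. In particular, (7) shows that the agents' most likely actions at $(L,1,1)$ form $\boldsymbol z_L$.

**Step 3: a round uncovers only one secret.** Let $G$ be the true game. For $t\ge1$, let $G_t$ be the game in which $\psi_\ell$ is replaced by $0$ for all $\ell\ge t$. Then $G_t$ is determined by $\boldsymbol z_1,\dots,\boldsymbol z_t$.

We answer as follows. In round $t$, give the exact answer for $G_t$ whenever it is admissible for $G$. Otherwise give the exact answer for $G$.

Consider also an imagined run, with the same random coins, in which round $t$ is always answered according to $G_t$. Stop it if it would exceed its budget of rounds or queries. Call a query of this run *bad* if its answer is inadmissible for $G$. If no query is bad, the real and imagined runs coincide.

The queries in round $t$ of the imagined run are determined by the coins and by $\boldsymbol z_1,\dots,\boldsymbol z_{t-1}$. Condition on these. The secrets $\boldsymbol z_\ell$ with $\ell\ge t$ remain uniform, so by (5) a model query is bad with probability at most $\beta$.

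A critic query at an absorbing state is never bad. For any other critic query, let $(\ell,\boldsymbol a)$ be the layer and joint action at which the trajectory exits. Given the query, the law of the trajectory up to exit does not depend on the secrets, and it is the same in $G$ and $G_t$. The two exact answers therefore differ by at most

$$\Delta=\mathbb E_{(\ell,\boldsymbol a)}\big[\mathbf 1\{\ell\ge t\}\,\psi_\ell(\boldsymbol a)\big].$$

By (5), $\Delta$ has mean at most $\beta$ over the secrets, so $\Pr[\Delta>\tau]\le\beta/\tau$. If the query is deterministic, then $(\ell,\boldsymbol a)$ takes at most $|\mathcal S|$ values, so $\Pr[\Delta>0]\le|\mathcal S|\beta$. Summing over queries, a bad query occurs with probability at most $M(|\mathcal S|+1/\tau)\beta$.

The imagined run has at most $L-1$ rounds, so its output is independent of $\boldsymbol z_L$. By Step 2, that output is an $\varepsilon$-MPE of $G$ with probability at most $A^{-n}\le\beta$. Adding the two probabilities proves the theorem. ∎

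### A.3 Proof of Corollary 1

Fix $\varepsilon\le\gamma^2/80$ and write $g=g(\varepsilon)$. Take $n=\lfloor\gamma^2/(80\varepsilon)\rfloor$ and $L=\lceil A^{(g+2)/\alpha}\rceil$, and let $A\to\infty$.

The games of Theorem 1 have $|\mathcal S|=\Theta(AL)$. On them the algorithm uses $O(A^{g+1}L^{1-\alpha})=O(L/A)$ rounds, which is eventually fewer than $L$. Moreover,

$$(M+1)(|\mathcal S|+1/\tau)=O\big(A^{C'(g+1)}\big)$$

for a constant $C'$ depending only on $\alpha$ and $C$. A success probability of $1/2$ therefore requires $C'(g+1)\ge n/7$. ∎

## Appendix B. Proof of the *Every Move Pays for Itself* Lemma

Fix $s$ and omit it from the notation. Put $h_k=h(\boldsymbol\mu_{k+1},\boldsymbol\mu_k)$. For $\boldsymbol a$ in the neighbourhood, the update rule and (2) give

$$Q_k(\boldsymbol\mu_{k+1})-\lambda_kh_k\ \ge\ Q_k(\boldsymbol a)-\lambda_kh(\boldsymbol a,\boldsymbol\mu_k)-\delta\lambda_k/2.\tag{8}$$

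For $\boldsymbol a$ outside the neighbourhood, $Q_k(\boldsymbol a)-\lambda_kh(\boldsymbol a,\boldsymbol\mu_k)<0\le Q_k(\boldsymbol\mu_k)$. So (8) for such $\boldsymbol a$ follows from (8) for $\boldsymbol a=\boldsymbol\mu_k$. Thus (8) holds for every joint action.

If $h_k\ge1$, then (8) with $\boldsymbol a=\boldsymbol\mu_k$ yields

$$Q_k(\boldsymbol\mu_{k+1})\ge V_k+(1-\delta/2)\lambda_kh_k.$$

If $h_k=0$, this holds with equality. Since it holds at every state, (1) gives $V_{k+1}\ge Q_k(\boldsymbol\mu_{k+1})$, and (3) follows.

Inequality (4) follows from $V_{k+1}\ge Q_k(\boldsymbol\mu_{k+1})$, from (8), and from the triangle inequality $h(\boldsymbol a,\boldsymbol\mu_k)-h_k\le h(\boldsymbol a,\boldsymbol\mu_{k+1})$. ∎

## Appendix C. Proof of Theorem 2

**Proof of Property 1.** This is immediate from (3).

**Proof of Property 2.** Since $\kappa>1+\delta$, we have $\theta\in(0,1)$. Inequalities between functions on $\mathcal S$ are pointwise, and $\|\cdot\|$ is the maximum norm.

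**Step 1: the comparator.** Consider the MDP whose actions at $s$ are those within distance $c$ of $\boldsymbol\mu_T(s)$. Let $\boldsymbol\nu$ be a deterministic optimal policy for it, with transition matrix $P_{\boldsymbol\nu}$. Put $e_k=V_{\boldsymbol\nu}-V_k$. Then

$$1\ge e_0\ge\dots\ge e_T\ge0,\qquad\mathrm{Gap}_c(\boldsymbol\mu_T)=\|e_T\|.$$

Define $g_j=V_{j+1}-V_j$ for $j<T$, and $g_T=e_T$. These functions are non-negative, and $e_k=\sum_{j=k}^Tg_j$.

**Step 2: charging the distance to later gains.** Let $0\le k<T$. By the triangle inequality and (3), at every state

$$h(\boldsymbol\nu,\boldsymbol\mu_{k+1})+\frac\delta2\ \le\ c+\frac\delta2+\sum_{j=k+1}^{T-1}h(\boldsymbol\mu_{j+1},\boldsymbol\mu_j)\ \le\ \frac1{1-\delta/2}\Big(c+\sum_{j=k+1}^{T-1}\frac{g_j}{\lambda_j}\Big).$$

Here we used $(c+\delta/2)(1-\delta/2)\le c$, which holds because $c\ge1$.

Now apply (4) with $\boldsymbol a=\boldsymbol\nu(s)$, and note that $V_{\boldsymbol\nu}(s)-Q_k(s,\boldsymbol\nu(s))=\gamma(P_{\boldsymbol\nu}e_k)(s)$. This gives

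$$e_{k+1}\le\gamma P_{\boldsymbol\nu}e_k+\frac1{1-\delta/2}\Big((1+\delta)^{k-T}c\lambda_T+\sum_{j=k+1}^{T-1}(1+\delta)^{k-j}g_j\Big).\tag{9}$$

**Step 3: summing over iterations.** Different states may gain at different times, so we sum over $k$ before maximising over states. Let $w_j=\theta^{T-j}$, and for $0\le k<T$ let

$$\alpha_k=w_{k+1}-w_k=(1-\theta)w_{k+1}=(\theta^{-1}-1)w_k.$$

Define

$$\Phi=\sum_{j=0}^Tw_jg_j,\qquad\Psi=\sum_{k=0}^{T-1}\alpha_ke_{k+1}=\sum_{j=0}^T(w_j-w_0)g_j=\Phi-\theta^Te_0.$$

Both functions are non-negative, and

$$\|e_T\|\le\|\Phi\|\le\|\Psi\|+\theta^T.\tag{10}$$

Since $e_k=e_{k+1}+g_k$,

$$\sum_{k<T}\alpha_ke_k\le\Psi+(\theta^{-1}-1)\Phi.$$

For every $j\le T$, a geometric series gives

$$\sum_{k<j}\alpha_k(1+\delta)^{k-j}\le(1-\theta)\,w_j\sum_{m\ge1}\frac{\theta^{m-1}}{(1+\delta)^m}=\frac{1-\theta}{1+\delta-\theta}\,w_j=\frac{w_j}\kappa.$$

Multiply (9) by $\alpha_k$ and sum over $k$. The last two displays yield

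$$\Psi\le\gamma P_{\boldsymbol\nu}\Psi+\gamma(\theta^{-1}-1)P_{\boldsymbol\nu}\Phi+\frac{\Phi+c\lambda_T}{(1-\delta/2)\kappa}.\tag{11}$$

**Step 4: contraction.** We have $(1-\gamma)\kappa\ge1+\delta$, that is, $\kappa-1-\delta\ge\gamma\kappa$. Hence

$$\gamma(\theta^{-1}-1)=\frac{\gamma\delta}{\kappa-1-\delta}\le\frac\delta\kappa.$$

The matrix $P_{\boldsymbol\nu}$ is stochastic. Taking norms in (11) and dividing by $1-\gamma$ therefore gives

$$\|\Psi\|\le\frac{H(1+\delta)}{(1-\delta/2)\kappa}\big(\|\Phi\|+c\lambda_T\big)=\frac{1-\delta}{1-\delta/2}\big(\|\Phi\|+c\lambda_T\big)\le\Big(1-\frac\delta2\Big)\big(\|\Phi\|+c\lambda_T\big).$$

Combining this with (10), we obtain $\frac\delta2\|\Phi\|\le\theta^T+c\lambda_T$. This proves Property 2.

**Proof of Property 3.** Put $\Lambda=\ln(4/(\delta\varepsilon))$. The choice of $T$ gives $\theta^T\le e^{-\Lambda}=\delta\varepsilon/4$, and the choice of $\lambda_0$ gives $c\lambda_T=\delta\varepsilon/4$. Property 2 then bounds the gap by $\varepsilon$. Finally, $\delta(T-1)\le(\kappa-1)\Lambda$, so

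$$K=\frac1{\lambda_0}=c\,e^{\Lambda}(1+\delta)^T\le2c\,e^{\Lambda+\delta(T-1)}\le2c\,e^{\kappa\Lambda}.\qquad∎$$

## Appendix D. Proof of Theorem 3

We build states whose values jump at prescribed iterations. Each new state uses the earlier jumps to keep one joint action just below its drift, until the iteration at which we want it adopted.

**Step 1: phases.** Call $t\in\{0,\dots,T-1\}$ a *record* if $\lambda_t\le\lambda_k$ for all $t\le k<T$. List the records as $t_0<\dots<t_R=T-1$, and put $x_j=\lambda_{t_j}$. Then $1/K=x_0\le\dots\le x_R$.

With $t_{-1}=-1$, let *phase* $j$ consist of the indices $t_{j-1}<k\le t_j$. Let phase $R+1$ be $\{T\}$. For $k$ in phase $j\le R$, we have $\lambda_k\ge x_j$, with equality only at $k=t_j$.

**Step 2: a comparison function.** Define

$$x_*=(\gamma/6)^\gamma x_0^{1-\gamma},\qquad y(x)=(x/x_*)^{1/\gamma},\qquad Y(x)=\frac\gamma6\Big(y+\frac{y^2}2\Big),\qquad U(x)=Y'(x)=\frac{y+y^2}{6x}.$$

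The function $U$ is increasing. Since $y(x_0)=6x_0/\gamma$, we have $Y(x_0)\ge x_0$. The quantity $(\gamma/6)^\gamma$ decreases on $(0,1]$, so $x_*\ge x_0^{1-\gamma}/6$. It therefore suffices to produce a gap of at least $\gamma x_*$.

**Step 3: gates.** Every agent has actions $\{0,1\}$ and initially plays $0$ everywhere. Let $\bot$ and $s_0$ be absorbing states with rewards $0$ and $1$. All other rewards are zero. We construct states $s_j$ with the following property.

> $(\ast)$ Along the run of CML, $V_k(s_j)=0$ in phases before $j$, and $V_k(s_j)=W_j$ from phase $j$ onwards. Here $W_0=1$, and $W_j\ge1/U(x_{j-1})$ for $j\ge1$.

Suppose that $s_0,\dots,s_l$ have been built. A *gate* is a new state, specified by an integer $m\ge1$ and numbers $0=q_{-1}\le q_0\le\dots\le q_l$. Its *key* is the joint action in which exactly the first $m$ agents play $1$. The key leads to $s_j$ with probability

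$$p_j=\frac{q_j-q_{j-1}}{\gamma W_j},\qquad0\le j\le l,$$

and to $\bot$ otherwise. Every other joint action leads to $\bot$.

The gate is well defined if $\sum_jp_j\le1$. By $(\ast)$, its key has $Q$-value $q_{\min(j,l)}$ in phase $j$, and all other actions have $Q$-value $0$. Adding a gate does not affect the run at earlier states. At the end, we take $n$ to be the largest $m$ used.

Put $\bar x_j=\min(x_j,x_*)$ and $\bar x_{-1}=0$. Suppose that $l\le R$, that $x_0\le x_*$, and that $x_j\le x_*$ for all $j<l$. Then $(\ast)$, the bound $Y(x_0)\ge x_0$ and the monotonicity of $U$ give

$$\sum_{j=0}^l\frac{\bar x_j-\bar x_{j-1}}{W_j}\le x_0+\int_{x_0}^{\bar x_l}U(x)\,dx\le Y(\bar x_l).\tag{12}$$

**Step 4: the next jump.** Suppose that $l\le R$ and $x_l\le x_*$. Write $y=y(x_l)\in(0,1]$. Let $s_{l+1}$ be the gate with

$$m=\Big\lceil\frac1{x_lU(x_l)}\Big\rceil=\Big\lceil\frac6{y+y^2}\Big\rceil,\qquad q_j=(1-\zeta)mx_j\ \ (0\le j<l),\qquad q_l=(1+\zeta)mx_l,$$

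where $\zeta>0$ is small. By (12), the limit of $\sum_jp_j$ as $\zeta\to0$ is at most

$$\frac{mY(x_l)}\gamma<\frac{1+y/2}{1+y}+\frac{y+y^2/2}6\le\Big(1-\frac y4\Big)+\frac y4=1.$$

We can thus choose $\zeta\in(0,1)$ so that the gate is well defined and $(1+\zeta)x_l<\lambda_k$ for every $k\ne t_l$ in phase $l$.

At each iteration $k<t_l$, the key's $Q$-value is strictly below its drift $m\lambda_k$, so the initial action is the unique maximiser. At iteration $t_l$, its $Q$-value exceeds its drift. The key also lies in the neighbourhood at that iteration, because $m\lambda_{t_l}<q_l\le1$. It is therefore adopted, and it is kept afterwards. Thus $s_{l+1}$ satisfies $(\ast)$ with $W_{l+1}=q_l\ge1/U(x_l)$.

**Step 5: a state left out of equilibrium.** We add one last gate with $m=1$, so that agent 1 can play its key alone. There are two cases.

*Case $x_R\le x_*$.* Step 4 builds $s_{R+1}$. Its value is $0$ for all $k<T$, and at $k=T$ it is at least $1/U(x_*)=3x_*$. Let the last key lead to $s_{R+1}$ with probability one. CML never adopts this key, and agent 1 gains at least $3\gamma x_*$ by deviating from $\boldsymbol\mu_T$.

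*Case $x_R>x_*$.* Let $l$ be the first index with $x_l>x_*$. The states $s_0,\dots,s_l$ are available from Step 4. Give the last gate the values $q_j=\gamma\bar x_j$ for $j\le l$. If $l=0$, then $\sum_jp_j=x_*<x_0\le1$. If $l\ge1$, then (12) gives $\sum_jp_j\le Y(x_*)=\gamma/4$. So the gate is well defined. At any iteration $k$ of a phase $j\le R$, its key has $Q$-value at most $\gamma x_j<\lambda_k$, so CML never adopts it. Agent 1 gains $q_l=\gamma x_*$ by deviating from $\boldsymbol\mu_T$.

In both cases,

$$\mathrm{Gap}(\boldsymbol\mu_T)\ge\gamma x_*\ge\frac\gamma6K^{-(1-\gamma)}.\qquad∎$$
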